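# THE DIFFERENTIABLE EXACT PENALTY FUNCTION FOR NONDEGENERATE SEMIDEFINITE PROGRAMMING AS A MOREAU ENVELOPE IN OTHER COORDINATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We identify, up to a change of variables, the differentiable exact penalty function $\Phi_c$ of Han (2014) for nonlinear semidefinite programming. Suppose that the data are $C^2$ and the objective is bounded below on the feasible set. Near any compact set of nondegenerate feasible points and for all large $c$, we show that $\Phi_c$ is a Moreau envelope of the constrained problem composed with a bi-Lipschitz map. The map fixes the KKT points, and its distortion is bounded independently of $c$. No second-order condition is used. If the feasible set is compact and everywhere nondegenerate, then near that set and for large parameters $\Phi_c$ is also the classical nondifferentiable exact penalty function composed with a homeomorphism. If, in addition, the problem is linear, then for $c$ above an explicit threshold $\Phi_c$ is a convex function composed with a bi-Lipschitz homeomorphism of the whole space.

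**Key words:** *nonlinear semidefinite programming, differentiable exact penalty function, Moreau envelope, bi-Lipschitz equivalence, constraint nondegeneracy.*

**Mathematics Subject Classification:** *90C22, 90C26, 49J52*

## 1 Introduction

Let $\mathbb X$ be a Euclidean space, and let $\mathbb S^n_+$ be the positive semidefinite cone in the space $\mathbb S^n$ of symmetric matrices. We study the problem

$$\min_{x\in\mathbb X}\{f(x):\ h(x)=0,\ g(x)\in\mathbb S^n_+\},\tag{1.1}$$

in which $f:\mathbb X\to\mathbb R$, $h:\mathbb X\to\mathbb R^m$ and $g:\mathbb X\to\mathbb S^n$ are of class $C^2$. Its feasible set is denoted by $F$.

Differentiable exact penalty functions arise when a multiplier estimate is inserted into an augmented Lagrangian. The idea is due to Fletcher [7] and was developed for inequalities in [1, 4] and for second-order cones in [9]. Han [10] used a least-squares estimate involving the Lyapunov operator to obtain such a function $\Phi_c$ for (1.1). Later, Fukuda and Lourenço [8] constructed exact augmented Lagrangians for (1.1), and Dolgopolik [5, 6] proved global exactness of modified functions under nondegeneracy and second-order sufficient conditions at the global solutions.

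These results concern stationary points and minimizers, and they say little about the shape of the penalty function when second-order sufficiency fails. For instance, the remark after [10, Theorem 3.6] asserts that (1.1) and $\Phi_c$ have the same local minimizers, but that theorem gives only one inclusion. The other is obtained in [10] only through the strong second-order sufficient condition. More is known for equality constraints, where Xiao, Liu and Toh [17] showed that their constraint dissolving functions preserve local minimizers and Łojasiewicz exponents.

This paper asks *which function $\Phi_c$ is, if changes of variables are disregarded*. The answer is the Moreau envelope

$$e_\gamma(x):=\min_{p\in F}\Big\{f(p)+\frac1{2\gamma}\|x-p\|^2\Big\}.\tag{1.2}$$

Evaluating $e_\gamma$ requires solving a semidefinite program, whereas evaluating $\Phi_c$ requires one linear system and one spectral decomposition. We prove the following.

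1. Let $f$ be bounded below on $F$. On a fixed neighborhood of a compact set of nondegenerate feasible points, $\Phi_c=e_{T/c}\circ\Psi_c$ for a constant $T$ and all large $c$, with uniformly bi-Lipschitz maps $\Psi_c$ (Theorem 3.3). In that neighborhood, local minimizers, growth orders $q\ge2$ and Łojasiewicz exponents $\theta\ge1/2$ therefore pass in both directions between (1.1) and $\Phi_c$, with a single threshold for $c$ (Corollary 4.1).
2. Among all $C^1$ multiplier functions, the conclusion of Theorem 3.3 holds exactly for those whose error is bounded by a multiple of the KKT residual (Theorem 3.4).
3. Let $F$ be compact and everywhere nondegenerate. For large parameters, on sublevel sets near $F$, a homeomorphism turns $\Phi_c$ into the nondifferentiable exact penalty function of the kind used in [3]. These sets have the homotopy type of the sublevel sets of (1.1) (Theorem 4.2).
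4. If the problem is moreover linear, the equivalence with the convex function $e_\gamma$ holds on all of $\mathbb X$ for $c$ above an explicit threshold (Theorem 4.3). The gradient method on $\Phi_c$ then converges in value from every starting point, and it converges linearly if a strictly complementary solution exists (Corollary 4.4). The dual nondegeneracy assumed in [10, Theorem 4.7] is not needed for this.

Three earlier ideas are used. Converting gradient inequalities into an equivalence of functions by means of a flow goes back to Kuiper [11] and Kuo [12]. The regularity of $e_\gamma$ is part of the theory of prox-regular functions [14], and the transfer of Łojasiewicz exponents to envelopes is studied in [13, 18]. We also mention that, for convex composite problems, the forward–backward envelope is known to lie between two Moreau envelopes [15]. The main new ingredient here is Proposition 3.1, which compares the values and gradients of $\Phi_c$ and $e_{T/c}$ uniformly in $c$.

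We use the following notation. Put $\mathbb Y:=\mathbb R^m\times\mathbb S^n$, $K:=\{0\}\times\mathbb S^n_+$ and $G:=(-h,g)$, so that $F=G^{-1}(K)$. The projection onto the dual cone $K^*=\mathbb R^m\times\mathbb S^n_+$ is $\Pi$, the Jacobian is $\mathcal J$, and $L(x,\eta):=f(x)-\langle\eta,G(x)\rangle$. The set of complementary pairs is

$$\mathcal C:=\{(p,\eta):\ p\in F,\ \eta\in K^*,\ \langle\eta,G(p)\rangle=0\}.$$

A point $p$ is *stationary* for (1.1) if $\nabla_xL(p,\eta)=0$ for some $(p,\eta)\in\mathcal C$.

Section 2 treats the multiplier estimate and the minimizers in (1.2). Section 3 constructs the change of variables. Section 4 derives its consequences, including those for linear problems, and Section 5 concludes.

## 2 Multiplier Estimate and Proximal Points

Let $\alpha(x):=\frac12\operatorname{dist}(G(x),K)^2$, and define the self-adjoint operator $\mathcal L_x$ on $\mathbb Y$ by $\mathcal L_x(\mu,Y):=(0,\,g(x)Y+Yg(x))$. For fixed $\zeta_1,\zeta_2>0$, Han's estimate minimizes

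$$\|\nabla_xL(x,\eta)\|^2+\zeta_1^2\|\mathcal L_x\eta\|^2+\zeta_2^2\alpha(x)\|\eta\|^2$$

over $\eta\in\mathbb Y$. It is given by

$$\lambda_H(x)=\mathcal N(x)^{-1}\mathcal JG(x)\nabla f(x),\qquad \mathcal N(x):=\mathcal JG(x)\mathcal JG(x)^*+\zeta_1^2\mathcal L_x^2+\zeta_2^2\alpha(x)\mathcal I.\tag{2.1}$$

A point $x\in F$ is *nondegenerate* if $\mathcal JG(x)\mathbb X+\operatorname{lin}\mathcal T_K(G(x))=\mathbb Y$, where $\operatorname{lin}\mathcal T_K$ is the lineality space of the tangent cone. By [10, Lemma 2.2], $\mathcal N(x)$ is positive definite when $x$ is infeasible, or feasible and nondegenerate. This is the only result of [10] that we use. Clearly $\lambda_H$ is $C^1$ wherever $\mathcal N$ is invertible.

Unless stated otherwise, we work under the following assumption.

**Assumption A.** The function $f$ is bounded below on $F$, and $Z\subseteq F$ is a nonempty compact set of nondegenerate points.

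Write $U_\delta:=\{x:\operatorname{dist}(x,Z)<\delta\}$, and fix $\delta_0>0$ such that $\mathcal N$ is positive definite on the closure of $U_{\delta_0}$.

**Definition 2.1.** A $C^1$ map $\lambda$ from a neighborhood of $Z$ to $\mathbb Y$ is *accurate with constant* $\kappa$ if

$$\|\lambda(p)-\eta\|\le\kappa\|\nabla_xL(p,\eta)\|\tag{2.2}$$

for all $(p,\eta)\in\mathcal C$ with $p$ in some neighborhood of $Z$.

**Lemma 2.2.** *For $(p,\eta)\in\mathcal C$ with $p\in U_{\delta_0}$,*

$$\mathcal N(p)\eta=\mathcal JG(p)\mathcal JG(p)^*\eta,\qquad \lambda_H(p)-\eta=\mathcal N(p)^{-1}\mathcal JG(p)\nabla_xL(p,\eta).\tag{2.3}$$

*Hence $\lambda_H$ is accurate, Robinson's constraint qualification holds on $F\cap U_{\delta_0}$, and there is a constant $C$ such that all these pairs satisfy*

$$\|\eta\|\le C(1+\|\nabla_xL(p,\eta)\|).\tag{2.4}$$

*Proof.* Orthogonal positive semidefinite matrices have zero product, so $\mathcal L_p\eta=0$. Also $\alpha(p)=0$. This gives the first identity, and the second follows from (2.1). The second identity yields (2.2) and (2.4). The first shows that $\mathcal JG(p)^*\eta=0$ forces $\eta=0$, which is the dual form of Robinson's condition. □

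The next lemma is essentially known [14]. We prove it because the Lipschitz constant in (b) will matter.

**Lemma 2.3.** *There are $\varepsilon_0\in(0,\delta_0)$ and $C>0$ such that the following statements hold for $0<\gamma\le\varepsilon_0$ and $x\in U_{\varepsilon_0}$.*

(a) *Problem (1.2) has a unique solution $p=p_\gamma(x)$, and $\|x-p\|\le\operatorname{dist}(x,F)+C\gamma$. There is $\eta$ with*

$$(p,\eta)\in\mathcal C,\qquad x=p+\gamma\nabla_xL(p,\eta).\tag{2.5}$$

*Conversely, (2.5) and $\|x-p\|\le\varepsilon_0$ imply $p=p_\gamma(x)$.*

(b) *The vector field $v_\gamma(x):=p_\gamma(x)-x$ is $1$-Lipschitz on $U_{\varepsilon_0}$, and $\nabla e_\gamma=-v_\gamma/\gamma$ there. Its zeros are the stationary points of (1.1) in $U_{\varepsilon_0}$.*

*Proof.* Minimizers exist by Assumption A. Let $p$ be one of them, let $\bar x$ be a point of $F$ nearest to $x$, and put $d:=\|x-\bar x\|$. Then

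$$\|x-p\|^2-d^2\le2\gamma\,(f(\bar x)-f(p)).\tag{2.6}$$

Since $f$ is bounded below on $F$, this gives $\|x-p\|=O(\sqrt{\varepsilon_0})$. Thus $p\in U_{\delta_0}$ if $\varepsilon_0$ is small. As $f$ is Lipschitz on bounded sets, the right side of (2.6) is at most $C\gamma(d+\|x-p\|)$. Hence $\|x-p\|\le d+C\gamma$. Relation (2.5) is the KKT system of (1.2), which holds by Robinson's condition.

Now let $(x,p,\eta)$ and $(x',p',\eta')$ satisfy (2.5), with $x,x'\in U_{\varepsilon_0}$ and $\|x-p\|,\|x'-p'\|\le(1+C)\varepsilon_0$. From $\langle\eta,G(p')-G(p)\rangle\ge0$ and Taylor's formula,

$$\langle\mathcal JG(p)^*\eta,\,p'-p\rangle\ge-C'\|\eta\|\,\|p-p'\|^2,$$

and the same holds with the two triples interchanged. Therefore

$$\langle x-x',p-p'\rangle\ge\big[1-C''\gamma(1+\|\eta\|+\|\eta'\|)\big]\|p-p'\|^2\ge\tfrac12\|p-p'\|^2.$$

The last step holds for small $\varepsilon_0$, because (2.4) and (2.5) give $\gamma\|\eta\|+\gamma\|\eta'\|=O(\varepsilon_0)$. Taking $x=x'$ completes the proof of (a). Expanding the square gives $\|(p-x)-(p'-x')\|^2\le\|x-x'\|^2$.

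The gradient formula follows from

$$e_\gamma(x')-e_\gamma(x)\le\gamma^{-1}\langle x-p_\gamma(x),x'-x\rangle+(2\gamma)^{-1}\|x'-x\|^2$$

and the inequality obtained by interchanging $x$ and $x'$. The description of the zeros follows from (a). □

## 3 Change of Variables

For a $C^1$ multiplier function $\lambda$, define

$$\Phi_c(x):=f(x)+\frac1{2c}\Big(\|\Pi(\lambda(x)-cG(x))\|^2-\|\lambda(x)\|^2\Big).\tag{3.1}$$

The penalty function of [10] is the case $\lambda=\lambda_H$. In this section $\lambda$ is arbitrary.

We first expand $\Phi_c$ around a complementary pair. Given $x$ and $(p,\eta)\in\mathcal C$, put

$$\hat\lambda:=\Pi(\lambda(x)-cG(x)),\quad D:=\hat\lambda-\eta,\quad E:=\lambda(x)-\eta,\quad H:=c\,(G(x)-G(p)).$$

Complementarity gives $\eta=\Pi(\eta-cG(p))$, and the arguments of the two projections differ by $E-H$. Since $\Pi$ is firmly nonexpansive,

$$\|D\|^2\le\langle D,E-H\rangle.\tag{3.2}$$

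The function $\frac12\|\Pi(\cdot)\|^2$ is convex with gradient $\Pi$. Differentiating (3.1) therefore gives

$$\nabla\Phi_c(x)=\nabla_xL(x,\eta)-\mathcal JG(x)^*D+c^{-1}\mathcal J\lambda(x)^*(D-E).\tag{3.3}$$

Write $\frac12\|\hat\lambda\|^2=\frac12\|\eta\|^2+\langle\eta,E-H\rangle+R$. Substituting into (3.1), and applying the gradient inequality at each of the two arguments, we obtain

$$\Phi_c(x)=L(x,\eta)+c^{-1}\big(R-\tfrac12\|E\|^2\big),\qquad 0\le R\le\langle D,E-H\rangle.\tag{3.4}$$

**Proposition 3.1.** *Suppose that Assumption A holds, that $\lambda$ is accurate with constant $\kappa$, and that $T>\kappa^2/4$. There are $\varepsilon\in(0,\varepsilon_0]$ and $0<a\le1\le M$ such that, whenever $\gamma:=T/c\le\varepsilon$ and $x\in U_\varepsilon$, the vector $r:=\nabla e_\gamma(x)$ satisfies*

$$\langle\nabla\Phi_c(x),r\rangle\ge a\|r\|^2,\qquad\|\nabla\Phi_c(x)\|\le M\|r\|,\qquad|\Phi_c(x)-e_\gamma(x)|\le M\gamma\|r\|^2.\tag{3.5}$$

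*Proof.* Take $(p,\eta)$ from Lemma 2.3(a), so that $x-p=\gamma r$ and $r=\nabla_xL(p,\eta)$. Put $A:=\mathcal JG(p)$ and $\omega:=\gamma+\|x-p\|$. Then $\omega=O(\varepsilon)$. Here and below, the constants in $O(\cdot)$ do not depend on $x$, $c$ or small $\varepsilon$.

Accuracy and the local Lipschitz continuity of $\lambda$ give $\|E\|\le(\kappa+O(\gamma))\|r\|$. Taylor's formula gives $H=TAr+O(\omega\|r\|)$. By (3.2),

$$\|D\|=O(\|r\|),\qquad\langle D,H\rangle\le\langle D,E\rangle-\|D\|^2\le\tfrac14\|E\|^2.$$

By (2.4), $(1+\|\eta\|)\|x-p\|=O(\omega\|r\|)$. Hence

$$\nabla_xL(x,\eta)=r+O(\omega\|r\|),\qquad L(x,\eta)=f(p)+(1+O(\omega))\gamma\|r\|^2.\tag{3.6}$$

Now (3.3) reads $\nabla\Phi_c(x)=r-A^*D+O(\omega\|r\|)$. This proves the second inequality in (3.5). It also gives

$$\langle\nabla\Phi_c(x),r\rangle=\|r\|^2-\frac{\langle D,H\rangle}{T}+O(\omega\|r\|^2)\ge\Big(1-\frac{\kappa^2}{4T}-O(\omega)\Big)\|r\|^2,$$

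which proves the first for small $\varepsilon$. The third follows from (3.4), (3.6) and $e_\gamma(x)=f(p)+\frac\gamma2\|r\|^2$. □

Thus $\Phi_c$ and $e_\gamma$ both decrease along the orbits of $v_\gamma$. We match their values by sliding each point along its orbit. The next lemma makes no assumption on the zero set of the vector field.

**Lemma 3.2.** *Let $\Omega\subseteq\mathbb X$ be open, and let $v:\Omega\to\mathbb X$ be $1$-Lipschitz with local flow $\phi_t$. Suppose that $u_0,u_1\in C^1(\Omega)$ and $a,M>0$ satisfy*

$$\langle\nabla u_i,v\rangle\le-a\|v\|^2,\qquad\|\nabla u_i\|\le M\|v\|\quad(i=0,1),\qquad|u_0-u_1|\le M\|v\|^2.$$

*Put $\Lambda:=M/a$ and $B:=\exp\Lambda$. Let $\Omega'$ be the open set of points whose orbits exist for $|t|\le\Lambda$. Then the orbit of each $x\in\Omega'$ contains exactly one point $\Psi(x)$ with $u_1(\Psi(x))=u_0(x)$. Moreover,*

$$\|\Psi(x)-x\|\le(B-1)\|v(x)\|,\tag{3.7}$$

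*and $\Psi$ is Lipschitz with constant $(2\Lambda+1)B$ on every segment contained in $\Omega'$.*

*Proof.* Gronwall's inequality gives

$$\|\phi_tx-\phi_ty\|\le\exp(|t|)\|x-y\|,\qquad \exp(-|t|)\|v(x)\|\le\|v(\phi_tx)\|\le\exp(|t|)\|v(x)\|.\tag{3.8}$$

On $[0,\Lambda]$, the function

$$t\mapsto(1-t/\Lambda)\,u_0(\phi_tx)+(t/\Lambda)\,u_1(\phi_tx)$$

has derivative at most $(-a+M/\Lambda)\|v(\phi_tx)\|^2=0$. Hence $u_1(\phi_\Lambda x)\le u_0(x)$. Interchanging $u_0$ and $u_1$ and starting from $\phi_{-\Lambda}x$ gives $u_0(x)\le u_1(\phi_{-\Lambda}x)$.

So there is $\tau(x)\in[-\Lambda,\Lambda]$ with $u_1(\phi_{\tau(x)}x)=u_0(x)$. The point $\Psi(x):=\phi_{\tau(x)}x$ is unique, because $u_1$ decreases strictly on nonconstant orbits. Integrating the bound on $\|v(\phi_tx)\|$ gives (3.7).

For the Lipschitz estimate, it suffices to prove at every $x\in\Omega'$ that

$$\limsup_{y\to x}\frac{\|\Psi(y)-\Psi(x)\|}{\|y-x\|}\le(2\Lambda+1)B.\tag{3.9}$$

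If $v(x)=0$, then $\Psi(x)=x$ and $\|v(y)\|\le\|y-x\|$, so (3.7) bounds the quotient by $B$.

Suppose $v(x)\ne0$. Then $\tau(\cdot)$ is uniquely determined and bounded near $x$, so it is continuous at $x$. Put $\tau:=\tau(x)$ and $s:=\|v(\Psi(x))\|>0$. By (3.8), $\|v(x)\|\le Bs$. As $y\to x$,

$$\begin{aligned}(as^2-o(1))\,|\tau(y)-\tau|&\le|u_1(\phi_{\tau(y)}y)-u_1(\phi_\tau y)|\\&\le|u_0(y)-u_0(x)|+|u_1(\phi_\tau x)-u_1(\phi_\tau y)|\\&\le(2MBs+o(1))\|y-x\|.\end{aligned}$$

Consequently

$$\|\Psi(y)-\phi_\tau y\|\le(s+o(1))|\tau(y)-\tau|\le(2\Lambda B+o(1))\|y-x\|.$$

Adding $\|\phi_\tau y-\phi_\tau x\|\le B\|y-x\|$ proves (3.9). □

We can now prove the main result and its converse.

**Theorem 3.3.** *Suppose that Assumption A holds and that $\lambda$ is accurate with constant $\kappa$, as $\lambda_H$ is for some $\kappa$. Fix $T>\kappa^2/4$. There are positive constants $\delta,\delta',\beta,\hat c$ such that, for every $c\ge\hat c$, there is a map $\Psi_c$ from $U_\delta$ onto an open set containing $U_{\delta'}$ with the following properties for all $x,y\in U_\delta$:*

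(a) $\Phi_c(x)=e_{T/c}(\Psi_c(x))$;

(b) $\beta^{-1}\|x-y\|\le\|\Psi_c(x)-\Psi_c(y)\|\le\beta\|x-y\|$;

(c) $\|\Psi_c(x)-x\|\le\beta\|p_{T/c}(x)-x\|$.

*In particular, $\Psi_c$ fixes every stationary point of (1.1) in $U_\delta$.*

*Proof.* Put $\gamma:=T/c$. By Proposition 3.1, Lemma 3.2 applies for large $c$ with

$$\Omega=U_\varepsilon,\qquad v=v_\gamma,\qquad u_0=\gamma\Phi_c,\qquad u_1=\gamma e_\gamma,$$

and its constants do not depend on $c$. Let $\Psi$ be the resulting map, and let $\Psi^\sharp$ be the map obtained by interchanging $u_0$ and $u_1$.

Put $\nu:=2B$, choose $\delta>0$ with $2\nu^2\delta<\varepsilon$, and let $\delta':=\delta/\nu$. Take $\hat c$ so large that $\gamma\le\varepsilon$ and $C\gamma\le\delta'$, with $C$ from Lemma 2.3.

If $\delta'\le s\le2\nu\delta$ and $x\in U_s$, then $\|v(x)\|\le2s$. By (3.8), the orbit of $x$ exists for $|t|\le\Lambda$ and stays in $U_{\nu s}$ during that time. So $\Psi$ and $\Psi^\sharp$ are defined on $U_{2\nu\delta}$ and map $U_s$ into $U_{\nu s}$. By uniqueness on orbits, each undoes the other wherever the composition is defined. Hence

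$$\Psi(U_\delta)=\{y\in U_{\nu\delta}:\ \Psi^\sharp(y)\in U_\delta\},$$

and this set is open and contains $U_{\delta'}$.

Both maps are Lipschitz on $U_{\nu\delta}$, uniformly in $c$. Indeed, if $\|x-y\|<\nu\delta$, the segment $[x,y]$ lies in $U_{2\nu\delta}$ and Lemma 3.2 applies. Otherwise, (3.7) shows that the images are at distance at most $\|x-y\|+4B\nu\delta\le(1+4B)\|x-y\|$. Thus $\Psi_c:=\Psi|_{U_\delta}$ satisfies (b). Property (a) holds by construction, and (c) is (3.7). □

**Theorem 3.4.** *Suppose that Assumption A holds, and let $\lambda$ be any $C^1$ map defined near $Z$. If the conclusion of Theorem 3.3 holds for some $T>0$, then $\lambda$ is accurate.*

*Proof.* Fix $(p,\eta)\in\mathcal C$ with $p\in U_\delta\cap U_{\varepsilon_0}$. Put $r:=\nabla_xL(p,\eta)$, $A:=\mathcal JG(p)$, $\gamma:=T/c$ and $x:=p+\gamma r$. For large $c$, Lemma 2.3 gives $p_\gamma(x)=p$. It also gives $\|\nabla e_\gamma\|\le(1+\beta)\|r\|$ on the closed ball of radius $\beta\gamma\|r\|$ about $x$, which contains $\Psi_c(x)$. Therefore

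$$\|\nabla\Phi_c(x)\|\le C\|r\|,\qquad c\,|\Phi_c(x)-e_\gamma(x)|\le C\|r\|^2,\tag{3.10}$$

where $C$ denotes constants independent of $(p,\eta)$ and $c$.

Let $c\to\infty$. Then $E\to E_\infty:=\lambda(p)-\eta$ and $H\to TAr$. By (3.2), $D$ is bounded, so $D\to D_\infty$ along a sequence. From (3.3) and (3.10) we get $\|A^*D_\infty\|\le C\|r\|$.

Dividing the identity $\|\hat\lambda\|^2=\langle\hat\lambda,\lambda(x)-cG(x)\rangle$ by $c$ and passing to the limit shows that $(p,\eta+D_\infty)\in\mathcal C$. Hence $\mathcal N(p)D_\infty=AA^*D_\infty$ by (2.3), and so $\|D_\infty\|\le C\|r\|$.

Finally, $c\,(L(x,\eta)-e_\gamma(x))\to\frac T2\|r\|^2$. Thus (3.4) and (3.10) give

$$\tfrac12\|E_\infty\|^2\le C\|r\|^2+\langle D_\infty,E_\infty-TAr\rangle\le C\|r\|^2+C\|r\|\,\|E_\infty\|,$$

which implies (2.2). □

**Example 3.5.** Reproducing the multipliers at the KKT points is not enough. Take $f=x_1^4+x_1x_2$, $h=x_2$ and $g\equiv1$. The origin is the only stationary point, it is the global solution, and its multiplier is zero. With $\lambda\equiv0$, the function (3.1) is $x_1^4+x_1x_2+\frac c2x_2^2$, which has a saddle at the origin for every $c$.

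**Example 3.6.** The maps $\Psi_c$ cannot in general be differentiable. Take $f=x^2/2$ and $g=x\in\mathbb S^1$, with no equalities, so that $\lambda_H(x)=x+O(x^3)$. For $c>1$, up to $O(x^4)$, the function $\Phi_c$ equals $\frac{c-1}{2}x^2$ for $x<0$ and $\frac{c-1}{2c}x^2$ for $x>0$. The corresponding coefficients of $e_\gamma$ are $\frac1{2\gamma}$ and $\frac1{2(1+\gamma)}$. A change of variables that is differentiable at $0$ preserves the ratio of the larger coefficient to the smaller. This requires $c=1+c/T$, which holds for at most one $c$.

**Remark 3.7.** The proofs so far use only that $K$ is a closed convex cone, that $\mathcal L_p\eta=0$ on $\mathcal C$, and that $\mathcal N$ is $C^1$ and positive definite on $Z$. They therefore also cover the least-squares penalty functions of [1] and [9].

## 4 Minimizers and Sublevel Sets of $\Phi_c$

From now on $\lambda=\lambda_H$. We write $t_+:=\max\{t,0\}$.

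**Corollary 4.1.** *Suppose that Assumption A holds, take $\delta$ and $\hat c$ from Theorem 3.3, and let $c\ge\hat c$. In $U_\delta$, problem (1.1) and $\Phi_c$ have the same stationary points, local minimizers and strict local minimizers. At each stationary point $\bar x\in U_\delta$, the following statements hold, with $\sigma,\sigma'$ denoting some positive constants.*

(a) *Let $q\ge2$, and let $S$ be a set of stationary points containing $\bar x$. Then $f-f(\bar x)\ge\sigma\operatorname{dist}(\cdot,S)^q$ on $F$ near $\bar x$ if and only if $\Phi_c-f(\bar x)\ge\sigma'\operatorname{dist}(\cdot,S)^q$ near $\bar x$.*

(b) *Let $\theta\in[\frac12,1)$. Then $\|\nabla_xL(p,\eta)\|\ge\sigma(f(p)-f(\bar x))_+^\theta$ for all $(p,\eta)\in\mathcal C$ with $p$ near $\bar x$ if and only if $\|\nabla\Phi_c\|\ge\sigma'(\Phi_c-f(\bar x))_+^\theta$ near $\bar x$.*

*Proof.* Let $\gamma=T/c$. The stationary points coincide by (3.5) and Lemma 2.3(b), and local minimizers of either problem are stationary. The map $\Psi_c$ is bi-Lipschitz, has open image and fixes these points. In particular,

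$$\beta^{-1}\|\nabla e_\gamma(\Psi_c(x))\|\le\|\nabla\Phi_c(x)\|\le\beta\|\nabla e_\gamma(\Psi_c(x))\|.\tag{4.1}$$

It therefore suffices to prove the remaining claims for $e_\gamma$. We have

$$e_\gamma\le f\ \text{ on }F,\qquad e_\gamma(x)=f(p_\gamma(x))+\frac1{2\gamma}\|x-p_\gamma(x)\|^2,\tag{4.2}$$

and $p_\gamma$ is continuous and fixes $\bar x$. This proves the claims on minimizers. Together with $\operatorname{dist}(x,S)\le\operatorname{dist}(p_\gamma(x),S)+\|x-p_\gamma(x)\|$, it also proves (a).

For (b), let $p=p_\gamma(x)$ and $r=\nabla e_\gamma(x)=\nabla_xL(p,\eta)$. Then

$$(e_\gamma(x)-f(\bar x))_+^\theta\le(f(p)-f(\bar x))_+^\theta+(\gamma\|r\|^2/2)^\theta.$$

Since $2\theta\ge1$, this proves the forward implication. For the converse, only pairs with $r:=\nabla_xL(p,\eta)$ small need to be considered. Then $x:=p+\gamma r$ is near $\bar x$, and Lemma 2.3 gives $\nabla e_\gamma(x)=r$ and $e_\gamma(x)\ge f(p)$. □

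Next, let $\psi$ be the distance to $K$ in any norm on $\mathbb Y$. The classical nondifferentiable exact penalty function is

$$\Theta_\rho(x):=f(x)+\rho\,\psi(G(x)).$$

An example is $f+\rho\,(\|h\|+(-\lambda_{\min}(g))_+)$. Such a function can grow linearly at a minimizer, so it is not in general bi-Lipschitz equivalent to a differentiable function. It is nevertheless topologically equivalent to $\Phi_c$.

**Theorem 4.2.** *Suppose that $F$ is nonempty and compact and that all its points are nondegenerate. Let $U\supseteq F$ be bounded and open, and let $b\in\mathbb R$. There are $\hat c$ and $\hat\rho$ such that the following statements hold for all $c\ge\hat c$ and $\rho\ge\hat\rho$.*

(a) *There is a homeomorphism*

$$\Xi:\{x\in U:\Phi_c(x)\le b\}\to\{x\in U:\Theta_\rho(x)\le b\}$$

*that satisfies $\Phi_c=\Theta_\rho\circ\Xi$ and fixes the stationary points of (1.1) in its domain.*

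(b) *For every $t\le b$, the set $\{x\in U:\Phi_c(x)\le t\}$ is homotopy equivalent to $\{x\in F:f(x)\le t\}$.*

*Proof.* Take $Z=F$, and write $[u]:=\{x\in U:u(x)\le b\}$. We have

$$\|\Pi(\lambda-cG)\|\ge c\operatorname{dist}(G,K)-\|\lambda\|,\qquad e_\gamma\ge\min_Ff+\operatorname{dist}(\cdot,F)^2/(2\gamma),$$

and $\lambda$ is bounded on $U$. Hence, for large $c$, $\rho$ and $1/\gamma$, the sets $[\Phi_c]$, $[\Theta_\rho]$ and $\{e_\gamma\le b\}=[e_\gamma]$ are compact and lie in any prescribed neighborhood of $F$.

Write $u\sim u'$ if some homeomorphism $[u]\to[u']$ preserves function values and fixes the stationary points of (1.1). Theorem 3.3, applied with $T$ and with $2T$, gives $\Phi_c\sim e_{T/c}\sim\Phi_{2c}$ for all large $c$. By iteration, $\Phi_c\sim e_\gamma$ for arbitrarily small $\gamma$. To prove (a), it thus suffices to show that $e_\gamma\sim\Theta_\rho$ for each large $\rho$ and all sufficiently small $\gamma$, depending on $\rho$. We drop the subscripts from $e_\gamma$, $\Theta_\rho$ and $v_\gamma$.

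*Step 1: descent of $\Theta$.* Let $\Omega:=U_\varepsilon\subseteq U$, where $\varepsilon\le\varepsilon_0$ is small and independent of $\rho$ and $\gamma$. Robinson's condition gives a local error bound at each feasible point [2, Theorem 2.87]. By compactness,

$$d:=\operatorname{dist}(x,F)\le C_0\,\psi(G(x))\qquad(x\in\Omega).$$

Put $p:=p_\gamma(x)$, $s:=\|v(x)\|$ and $\Delta(x):=\Theta(x)-f(p)$. Convexity of $\psi$ and Taylor's formula give, for $\rho\ge1$,

$$\Theta'(x;v)\le\langle\nabla f(x),v\rangle+\rho\big[\psi(G(x)+\mathcal JG(x)v)-\psi(G(x))\big]\le-\Delta(x)+C_1\rho s^2,$$

where $C_1>0$ does not depend on $\rho$ or $\gamma$. Let $\ell_f$ be a Lipschitz constant of $f$ on $U$, and take $\rho\ge4C_0\ell_f$.

If $d\le s/2$, let $\bar x\in F$ be nearest to $x$. Then $\Theta(x)\ge f(\bar x)$, and (2.6) gives $\Delta(x)\ge3s^2/(8\gamma)$. If $d>s/2$, then $s<2\varepsilon$ and

$$\Delta(x)\ge\frac{\rho s}{2C_0}-\ell_fs\ge\frac{\rho s}{4C_0}.$$

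So, when $\varepsilon$ and $\gamma\rho$ are small, in both cases

$$\Delta(x)\ge2C_1\rho s^2,\qquad\Theta'(x;v)\le-\tfrac12\Delta(x)\le-\tfrac12(\Theta(x)-e(x)).\tag{4.3}$$

We also have $\langle\nabla e,v\rangle=-s^2/\gamma$. Thus $e$ and $\Theta$ decrease strictly along the nonconstant orbits of $v$ in $\Omega$. We may assume that $[e]$ and $[\Theta]$ are compact subsets of $\Omega$.

*Step 2: the bijection.* Consider a nonconstant maximal orbit that meets $[e]$ or $[\Theta]$. In forward time it stays in that compact set, and $\int s^2\,dt<\infty$. So it has a cluster point with $v=0$, where $e=\Theta=f$. Hence $e$ and $\Theta$ have the same forward limit along the orbit.

In backward time, either both functions come to exceed $b$, or the orbit stays in one of the two compact sets. In the second case the same argument shows that their backward limits agree. In either case, $e$ and $\Theta$ take the same values in $(-\infty,b]$ on the orbit, each exactly once.

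Matching these values, and fixing the zeros of $v$, defines a bijection $\Xi_0:[e]\to[\Theta]$. It has the form $\Xi_0(x)=\phi_\tau x$ with $\Theta(\phi_\tau x)=e(x)$.

*Step 3: continuity.* Where $v\ne0$, continuity follows from strict monotonicity and the continuity of the flow. Let $v(x^*)=0$, and let $x\to x^*$ with $v(x)\ne0$.

Suppose first that $\tau<0$, and put $y:=\phi_\tau x$. By (3.8) and (4.3),

$$\big(1-\exp(-2|\tau|)\big)\frac{\|v(y)\|^2}{2\gamma}\le e(y)-e(x)=e(y)-\Theta(y)\le(1-4C_1\rho\gamma)\frac{\|v(y)\|^2}{2\gamma}.$$

So $\tau$ is bounded below, independently of $x$.

Suppose next that $\tau\ge1$. On $[0,\tau]$, put

$$w(t):=\Theta(\phi_tx)-e(x)\ge0,\qquad J(t):=e(x)-e(\phi_tx)=\gamma^{-1}\int_0^t\|v(\phi_{t'}x)\|^2dt'.$$

By (4.3), $w'\le-\frac12(w+J)$ almost everywhere. Hence $w(t)\le\exp(-t/2)\,w(0)$. Since $J$ is increasing, integration over $[\tau-1,\tau]$ also gives $J(\tau-1)\le2w(\tau-1)$. By the Cauchy–Schwarz inequality and the bound $t\exp(-t/2)\le1$,

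$$\|\phi_{\tau-1}x-x\|^2\le(\tau-1)\,\gamma J(\tau-1)\le2\gamma\,(\Theta(x)-e(x))\to0.$$

In every case, $\Xi_0(x)$ is obtained by flowing for a bounded time from a point that tends to $x^*$. Hence $\Xi_0(x)\to x^*$. A continuous bijection between compact sets is a homeomorphism, and (a) follows.

*Step 4: homotopy type.* By Theorem 3.3, it suffices to compare $\{e_\gamma\le t\}$ with $F_t:=\{x\in F:f(x)\le t\}$, where $\gamma=T/c$. By (4.2), $F_t\subseteq\{e_\gamma\le t\}$, and $p_\gamma$ maps $\{e_\gamma\le t\}$ into $F_t$.

On the segment from $x$ to $p_\gamma(x)$ we have $e_\gamma\le e_\gamma(x)$, as one sees by using $p_\gamma(x)$ in (1.2). So $p_\gamma$ is homotopic to the identity of $\{e_\gamma\le t\}$. On $F_t$, the maps $p_{\vartheta\gamma}$ for $0\le\vartheta\le1$, with $p_0$ the identity, do not increase $f$. They are jointly continuous in $(\vartheta,x)$, by the uniqueness and the distance bound in Lemma 2.3(a). This proves (b). □

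### 4.1 Linear Semidefinite Programming

In this subsection we make the following assumption.

**Assumption B.** The maps $f,h,g$ are affine, $F$ is nonempty and compact, and every point of $F$ is nondegenerate.

It holds, for example, for the max-cut relaxation with any cost matrix. Write $A:=\mathcal JG$, and let $f^*$ and $\mathcal G^*$ be the optimal value and the solution set.

The function $\Phi_c$ need not be convex, however large $c$ is. For $f(x)=x$ and $g(x)=\left(\begin{smallmatrix}1&x\\x&1\end{smallmatrix}\right)$, formula (2.1) gives, for $|x|<1$,

$$\|\lambda_H(x)\|^2=\frac{(1+x)^{-4}+(1-x)^{-4}}{\big(4\zeta_1^2+(1+x)^{-2}+(1-x)^{-2}\big)^2}.$$

This has a positive second derivative at $0$. For $c\ge1$ we have $\Phi_c=x-\|\lambda_H\|^2/(2c)$ near $0$, so $\Phi_c''(0)<0$.

Under Assumption B, $\lambda_H$ is defined on all of $\mathbb X$, and the term $\zeta_2^2\alpha$ controls it at infinity. Indeed, compactness of $F$ implies that $Ad\in K$ only for $d=0$, so $\alpha$ grows quadratically. Hence $\|\mathcal N(x)^{-1}\|=O((1+\|x\|)^{-2})$, while $\mathcal J\mathcal N$ is globally Lipschitz. By (2.1), $\|\mathcal J\lambda_H(x)\|=O((1+\|x\|)^{-3})$, and the local Lipschitz modulus of $\mathcal J\lambda_H$ is $O((1+\|x\|)^{-4})$. Therefore

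$$\kappa:=\max_{p\in F}\|\mathcal N(p)^{-1}A\|\qquad\text{and}\qquad\ell:=\sup_{x\in\mathbb X}\|\mathcal J\lambda_H(x)\|$$

are finite. Since $\hat\lambda$ is a globally Lipschitz function of $x$, formula (3.3) also shows that $\nabla\Phi_c$ is globally Lipschitz.

**Theorem 4.3.** *Suppose that Assumption B holds and that $c>2\kappa\ell$. Then there is $\gamma>0$ with $4c\gamma>(\kappa+2\ell\gamma)^2$. For every such $\gamma$, there is a bi-Lipschitz homeomorphism $\Psi$ of $\mathbb X$ onto itself that fixes $\mathcal G^*$ pointwise and satisfies $\Phi_c=e_\gamma\circ\Psi$. The function $e_\gamma$ is convex. In particular, $\Phi_c$ has compact sublevel sets, and its stationary points, local minimizers and global minimizers all form the set $\mathcal G^*$.*

*Proof.* The first claim follows from $\inf_{\gamma>0}(\kappa+2\ell\gamma)^2/(4\gamma)=2\kappa\ell$.

Because the problem is convex, $e_\gamma$ is convex, and (2.5) and Lemma 2.3(b) hold on all of $\mathbb X$ for every $\gamma>0$. In the notation of Proposition 3.1, we now have the exact relations

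$$H=c\gamma Ar,\qquad\nabla_xL(x,\eta)=r,\qquad L(x,\eta)=f(p)+\gamma\|r\|^2,$$

and (2.3) gives $\|E\|\le(\kappa+\ell\gamma)\|r\|$. By (3.2)–(3.4), the last two inequalities in (3.5) hold on $\mathbb X$ for some $M$.

Put $W:=D-E$. By (3.2), $-\langle D,H\rangle\ge\langle D,W\rangle\ge\|W\|^2-\|E\|\,\|W\|$. Thus (3.3) gives

$$\langle\nabla\Phi_c(x),r\rangle\ge\|r\|^2+\frac{\|W\|^2-(\kappa+2\ell\gamma)\|W\|\,\|r\|}{c\gamma}\ge\Big(1-\frac{(\kappa+2\ell\gamma)^2}{4c\gamma}\Big)\|r\|^2.$$

Now apply Lemma 3.2 with $\Omega=\Omega'=\mathbb X$ and $v=v_\gamma$ to the functions $\gamma\Phi_c$ and $\gamma e_\gamma$, in both orders. This gives $\Psi$ and its Lipschitz inverse. The last assertion holds for $e_\gamma$, and therefore for $\Phi_c$. □

**Corollary 4.4.** *Suppose that Assumption B holds and that $c>2\kappa\ell$. Let $L_c$ be a Lipschitz constant of $\nabla\Phi_c$, and let $x^{k+1}:=x^k-L_c^{-1}\nabla\Phi_c(x^k)$, with $x^0\in\mathbb X$ arbitrary.*

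(a) *$\Phi_c(x^k)-f^*=O(1/k)$ and $\operatorname{dist}(x^k,\mathcal G^*)\to0$.*

(b) *If some KKT triple $(x^*,\mu^*,Y^*)$ has $g(x^*)+Y^*$ positive definite, then $\Phi_c(x^k)$ converges Q-linearly to $f^*$, and $x^k$ converges R-linearly to a point of $\mathcal G^*$.*

*Proof.* Convexity gives $e_\gamma-f^*\le\|\nabla e_\gamma\|\operatorname{dist}(\cdot,\mathcal G^*)$. By Theorem 4.3 and the argument for (4.1),

$$\Phi_c-f^*\le C\|\nabla\Phi_c\|\operatorname{dist}(\cdot,\mathcal G^*)\quad\text{on }\mathbb X.\tag{4.4}$$

The gaps $d_k:=\Phi_c(x^k)-f^*$ satisfy $d_{k+1}\le d_k-\|\nabla\Phi_c(x^k)\|^2/(2L_c)$. The iterates thus stay in a compact sublevel set, and (4.4) gives $d_{k+1}\le d_k-\sigma d_k^2$ for some $\sigma>0$. This proves (a).

For (b), we recall the standard error bound under strict complementarity [16]. On $F$ we have $f-f^*=\langle Y^*,g\rangle$. Let $K_0:=\{0\}\times\{X\in\mathbb S^n_+:\langle Y^*,X\rangle=0\}$, so that $\mathcal G^*=G^{-1}(K_0)$. Splitting the bounded positive semidefinite matrix $g(x)$ into blocks along the range and kernel of $Y^*$ gives

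$$\operatorname{dist}(G(x),K_0)^2\le C\langle Y^*,g(x)\rangle\qquad(x\in F).$$

Since $G$ is affine and $G(x^*)$ lies in the relative interior of $K_0$, we also have $\operatorname{dist}(x,\mathcal G^*)\le C\operatorname{dist}(G(x),K_0)$ on bounded sets. Hence $\operatorname{dist}(\cdot,\mathcal G^*)^2\le C(f-f^*)$ on $F$.

By (4.2), the same growth condition holds for $e_\gamma$ on $\mathbb X$, and by Theorem 4.3 it holds for $\Phi_c$. Combined with (4.4), it gives $\Phi_c-f^*\le C\|\nabla\Phi_c\|^2$ on $\mathbb X$. So $d_k$ converges to zero Q-linearly. The bound $\|x^{k+1}-x^k\|^2\le2d_k/L_c$ then gives the R-linear convergence of the iterates. □

## 5 Conclusions

Under Assumption A and for large $c$, Han's penalty function agrees near $Z$ with a Moreau envelope of (1.1), after a change of variables whose distortion is bounded independently of $c$. The property of the multiplier estimate responsible for this is (2.2), which the Lyapunov least-squares problem provides. When the feasible set is compact and nondegenerate, the differentiable and nondifferentiable exact penalty functions are topologically equivalent near it for large parameters. For linear problems of this kind, the equivalence with a convex function is global.

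For nonlinear problems our results do not exclude infeasible stationary points far from $F$, and the thresholds are not explicit. We also do not know whether the threshold $2\kappa\ell$ in Theorem 4.3 is sharp.
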